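# The minimal number of function evaluations for order-2 accurate derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, for every $n$ and $P$, the least number of function evaluations that gives an order-2 accurate approximation of all order-$P$ partial derivatives in $\mathbb R^n$. The number coincides with Möller's lower bound for cubature formulas. For $n\ge3$, all minimal sample sets are classified, and they are all centrally symmetric. Proper subsets of the entries of a Hessian are then considered. At order 1, their cost is given by a simple count. At order 2, it is governed by a tensor rank and is NP-hard to compute. As a consequence, a conjecture of Jarry-Bolduc and Planiden on the off-diagonal entries is proved at order 1 and disproved at order 2, where the exact cost is $n^2-n+2$.

## 1 Introduction

Model-based derivative-free optimization methods replace derivatives by approximations built from function values [3]. These values are usually the main expense, so one wants to know how few of them suffice for a given order of accuracy.

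The generalized simplex Hessian (GSH) and the generalized centered simplex Hessian (GCSH) were introduced in [8]. They approximate a full Hessian with order-1 accuracy from $(n+1)(n+2)/2$ evaluations and with order-2 accuracy from $n^2+n+1$ evaluations, respectively. In [10], Jarry-Bolduc and Planiden adapt these techniques to subsets of the entries of a Hessian, and they propose a recursive formula for order-$P$ derivatives. Their evaluation counts are upper bounds. They conjecture that the off-diagonal entries require $n(n+1)/2+1$ evaluations at order 1 and $n^2+n+1$ at order 2.

At order 1, lower bounds follow from counting monomials. Order 2 is harder, because a sample set in special position can cancel many more Taylor terms than it has points. Central symmetry is one such position, and a lower bound must account for all the others.

Several lines of earlier work are related. Davydov and Schaback relate the convergence rate of a stencil to its polynomial exactness [4], and they optimize the weights on a given sample set [5]. Polynomial exactness is closely connected to Waring decompositions, which are used in [6] to evaluate a single mixed derivative. Lower bounds on the Waring rank of a monomial [1], and of certain families of monomials [2], are obtained by restricting an ideal of points to a hyperplane. We borrow this device, but by itself it accounts only for the leading term of the formula below.

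The main goal of this paper is to prove that the least number of evaluations for an order-2 accurate approximation of all order-$P$ derivatives is

$$
\nu(n,P)=2\sum_{j=0}^{\lfloor P/2\rfloor}\binom{n+P-2j-1}{n-1}-\begin{cases}1,&P\text{ even},\\0,&P\text{ odd}.\end{cases}\tag{1}
$$

The lower bound allows every sample set and every way, linear or not, of processing the function values. For $n\geq3$, we also show that only centered sample sets attain it. The number (1) is Möller's lower bound for cubature formulas of degree $2P+1$ for a centrally symmetric integral [12]. His argument uses the positivity of the integral, which has no counterpart for a derivative. Our proof rests instead on an inequality for sets of monomials.

A second goal is to understand arbitrary subsets of the entries of a Hessian. We find their exact cost at order 1, and we prove that their cost at order 2 is NP-hard to compute.

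Section 2 fixes the notation and the meaning of accuracy. Section 3 proves (1) and classifies the minimal sample sets. Section 4 treats subsets of the entries of a Hessian. Section 5 summarizes the results and lists open questions.

## 2 Preliminaries

The point of interest is $x^0\in\mathbb R^n$, and $e^1,\dots,e^n$ is the standard basis. We write $\Pi_k$ for the real polynomials of degree at most $k$ in $x_1,\dots,x_n$. The subspace spanned by the monomials of degrees $k,k-2,k-4,\dots$ is denoted by $E_k$. Thus $\Pi_{P+1}=E_P\oplus E_{P+1}$, and the sum in (1) is $\dim E_P$. A set $Z$ is *poised for interpolation in $E_P$* if restriction from $E_P$ to $\mathbb R^Z$ is bijective.

Let $W$ be a linear space of homogeneous differential operators of order $P\ge1$ with constant coefficients. Let $\mathcal B_k$ be the set of $\mathcal C^k$ functions on the unit ball about $x^0$ whose partial derivatives of order at most $k$ are bounded by 1 in absolute value. As in [10], accuracy is measured while all sample directions shrink at the same rate.

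**Definition 1.** A finite set $Y\subset\mathbb R^n$ is *order-$q$ poised for $W$* if, for each $D\in W$, there are a constant $c$ and maps $\Phi_h:\mathbb R^Y\to\mathbb R$ such that

$$
\left|\Phi_h\big((f(x^0+hy))_{y\in Y}\big)-Df(x^0)\right|\le ch^q
$$

for all $f\in\mathcal B_{P+q}$ and all sufficiently small $h>0$. The least size of such a set is denoted by $N_q(W)$.

For linear formulas, the following criterion is standard; see [4, Section 3].

**Lemma 2.** *The following are equivalent.*

1. *$Y$ is order-$q$ poised for $W$.*
2. *If $p\in\Pi_{P+q-1}$ vanishes on $Y$, then $Dp(0)=0$ for all $D\in W$.*
3. *For each $D\in W$, there is $\mu\in\mathbb R^Y$ with $\sum_y\mu(y)p(y)=Dp(0)$ for all $p\in\Pi_{P+q-1}$.*

*Proof.* Assume item 1, and let $p\in\Pi_{P+q-1}$ vanish on $Y$. For a small $\eta>0$ and all $h\le1$, the two functions $\pm\eta h^{P+q-1}p((x-x^0)/h)$ belong to $\mathcal B_{P+q}$. Both vanish at every sample point, so $\eta h^{q-1}|Dp(0)|\le ch^q$. Letting $h\to0$ gives item 2.

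Item 2 says that $p\mapsto Dp(0)$ factors through restriction to $Y$, which is item 3. Under item 3, Taylor's theorem shows that $h^{-P}\sum_y\mu(y)f(x^0+hy)$ satisfies Definition 1. ∎

The shape of the sample set may also be allowed to depend on $h$, for linear formulas whose points $y$ and weights $\mu(y)$ stay bounded. A convergent subsequence then yields a fixed set, with no more points, that satisfies item 3. Hence all lower bounds below apply to these formulas too.

We also need a classical result on monomials. Let $M_k$ be the set of monomials of degree $k$ in $u_1,\dots,u_m$. The product of two sets of monomials is the set of their pairwise products. A *lex segment* of $M_k$ consists of its largest elements in the lexicographic order determined by an ordering of the variables.

**Theorem 3 (Macaulay [11]; see [9, Section 6.3]).** *Let $X\subseteq M_k$, and let $L\subseteq M_k$ be the lex segment with $|L|=|X|$. Then $M_1L$ is a lex segment and $|M_1L|\le|M_1X|$.*

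Applying the theorem twice gives the same conclusions with $M_2$ in place of $M_1$.

## 3 Approximating order-$P$ derivatives

In this section, $W_P$ denotes the span of all partial derivatives of order $P$. We first construct sample sets of size $\nu(n,P)$. We then prove a combinatorial inequality and use it to show that these sets are minimal.

### 3.1 Centered sample sets

**Proposition 4.** *If $Z$ is poised for interpolation in $E_P$, then $Z\cup(-Z)$ is order-2 poised for $W_P$. Consequently, $N_2(W_P)\le\nu(n,P)$.*

*Proof.* Let $p\in\Pi_{P+1}$ vanish on $Z\cup(-Z)$. Its component in $E_P$ is $\frac12(p(x)+(-1)^Pp(-x))$. This component vanishes on $Z$, so it is zero, and Lemma 2 applies.

Point evaluations span the dual of $E_P$, so a poised set $Z$ exists. If $P$ is even, evaluation at $0$ is a nonzero functional on $E_P$, and we may take $0\in Z$. ∎

The corresponding approximation is $h^{-P}\nabla^Pp_h(0)$, where $p_h\in E_P$ interpolates the values $\frac12(f(x^0+hz)+(-1)^Pf(x^0-hz))$ for $z\in Z$.

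### 3.2 An inequality for sets of monomials

Set

$$
r_k=|M_k|=\binom{m+k-1}{k},\qquad \rho_k=\frac{r_{k+1}}{r_k}=\frac{m+k}{k+1}.
$$

The numbers $\rho_k$ are at least 1 and are nonincreasing in $k$.

**Lemma 5.** *Let $X\subseteq M_i$ and $k\ge0$.*

1. *If $|X|\le r_k$, then $|M_1X|\ge\rho_k|X|$.*
2. *If $|X|\ge r_k$, then $|M_2X|\ge r_{k+2}$.*

*Proof.* For item 1, we first reduce to $i=k$. If $i<k$, multiply $X$ by $u_1^{k-i}$. If $i>k$, use Theorem 3 to replace $X$ by a lex segment for $u_1>\dots>u_m$. All its elements are divisible by $u_1^{i-k}$, and we divide by this factor.

Now let each $w\in X$ send to $u_lw$ a weight equal to the exponent of $u_l$ in $u_lw$. Each $w$ sends $m+k$ in total, and each element of $M_1X$ receives at most $k+1$. This proves item 1. For item 2, apply item 1 to a subset of $X$ of size $r_k$, and then to a subset of $M_1X$ of size $r_{k+1}$. ∎

Introduce one more variable $s$. Let $T_k$ be the set of monomials of degree $k$ in $u_1,\dots,u_m,s$ in which the exponent of $s$ is even, and let $t_k=|T_k|$. In particular, $T_1=M_1$ and $T_2=M_2\cup\{s^2\}$. Fix $d\ge2$ and define

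$$
\gamma(X)=|T_1X|+|T_2X|\quad(X\subseteq T_d),\qquad \Gamma=t_{d+1}+t_{d+2}.
$$

For $0\le k\le d$ with $k\equiv d\pmod 2$, the $k$th *slice* of $X$ is $X_k=\{w\in M_k:ws^{d-k}\in X\}$. All other slices are empty. Then

$$
|T_1X|=\sum_k|M_1X_k|,\qquad |T_2X|=\sum_k|X_k\cup M_2X_{k-2}|.\tag{2}
$$

By (2) and Theorem 3, replacing all slices by lex segments of the same sizes, for one fixed ordering of the variables, does not increase $\gamma$. Also,

$$
\gamma(A)+\gamma(C)\ge\gamma(A\cap C)+\gamma(A\cup C),\tag{3}
$$

because $T_i(A\cup C)=T_iA\cup T_iC$ and $T_i(A\cap C)\subseteq T_iA\cap T_iC$. The next proof uses (3) in the manner of the $e$-transform of additive number theory [13].

**Lemma 6.** *Let $m\ge2$. Let $\Omega$ be either $T_d$ or $T_d\setminus\{s^d\}$, and put $\delta=t_d-|\Omega|$. If $A,C\subseteq\Omega$ are nonempty and $|A|+|C|\ge|\Omega|$, then*

$$
\gamma(A)+\gamma(C)>\Gamma-\delta.
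$$

*Proof.* Note that $\delta\in\{0,1\}$, and that $\delta=1$ requires $d$ to be even. We use induction on $|A|$.

*Case 1: $C_d=M_d$.* Let $A_i$ be a largest slice of $A$, and let $j\geq1$ be the least positive integer with $|A_i|\le r_j$. Then $|A_i|\ge r_{j-1}$. Lemma 5 and (2) give

$$
|T_1A|\ge\rho_j|A|,\qquad
|T_2A|\ge\sum_{k\le i}|A_k|+|M_2A_i|+\sum_{k>i}|M_2A_k|\ge|A|+r_{j+1}.\tag{4}
$$

Put $B=\Omega\setminus C$, so that $|B|\le|A|$. The set $T_2C$ contains the disjoint sets $s^2C$ and $M_{d+2}$. Therefore

$$
|T_2C|\ge t_{d+2}-|B|-\delta.\tag{5}
$$

Let $\theta=1$ if $d$ is odd and $\theta=0$ otherwise. Since $|M_1C_k|\ge\rho_k|C_k|$,

$$
t_{d+1}-|T_1C|\le\theta+\delta m+\sum_k\rho_k|B_k|.
$$

Here $\theta$ accounts for the monomial $s^{d+1}$. For $k\ge j$, we have $\rho_k|B_k|\le\rho_j|B_k|$. For $k<j$, we have

$$
\rho_k|B_k|\le|B_k|+(\rho_k-1)r_k\le\rho_j|B_k|+(r_{k+1}-r_k).
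$$

The nonnegative terms $r_{k+1}-r_k$, for $0\le k<j$, add up to $r_j-1$. If $\delta=1$, then $\theta=0$ and $B_0=\emptyset$, so the term $r_1-r_0=m-1$ may be omitted. In all cases,

$$
|T_1C|\ge t_{d+1}-\rho_j|B|-r_j.\tag{6}
$$

Adding (4), (5) and (6) yields

$$
\gamma(A)+\gamma(C)\ge\Gamma-\delta+r_{j+1}-r_j>\Gamma-\delta.
$$

*Case 2: $C_d\ne M_d$.* Replace the slices of $C$ by lex segments for $u_1>\dots>u_m$. Then $u_m^d\notin C$.

Let $s^{2a}$ be the largest power of $s$ dividing every element of $A$. Multiply $A$ by $(u_m/s)^{2a}$, so that $A_d\neq\emptyset$, and replace its slices by lex segments for $u_m>\dots>u_1$. Then $u_m^d\in A$. These operations preserve the sizes of $A$ and $C$, keep both sets in $\Omega$, and do not increase $\gamma$.

Now $|A\cap C|<|A|$. If $A\cap C\ne\emptyset$, the result follows from (3) and the induction hypothesis for the pair $(A\cap C,A\cup C)$. Otherwise, $A$ and $C$ partition $\Omega$, and

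$$
\gamma(A)+\gamma(C)=\gamma(\Omega)+|T_1A\cap T_1C|+|T_2A\cap T_2C|.
$$

If $\delta=0$, the only element of $T_{d+1}\cup T_{d+2}$ that can be missing from $T_1\Omega\cup T_2\Omega$ is $s^{d+1}$. If $\delta=1$, the missing elements are $s^{d+2}$ and the $m$ monomials $u_ls^d$. Hence $\gamma(\Omega)\ge\Gamma-m-\delta$. It suffices to find $m+1$ elements in the two intersections.

Suppose that $A_k$ and $C_k$ are both nonempty for some $k$. Any two elements of $M_k$ are joined by a sequence of steps that exchange one variable for another. So some monomial $w$ lies in $T_1A\cap T_1C$, and the $m$ monomials $u_lw$ lie in $T_2A\cap T_2C$.

If there is no such $k$, then two consecutive slices of $\Omega$, of indices $k$ and $k+2$, lie in different parts of the partition. By (2), we get $|T_2A\cap T_2C|\ge r_{k+2}\ge r_2\ge m+1$. ∎

### 3.3 Minimal sample sets

We can now prove the main result.

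**Theorem 7 (Minimal number of function evaluations).** *For all $n\ge1$ and $P\ge1$,*

$$
N_2(W_P)=\nu(n,P).
$$

*Proof.* By Proposition 4, only the lower bound remains. Let $Y$ be order-2 poised for $W_P$. Put $d=P+1$ and $K=\{p\in\Pi_d:p|_Y=0\}$. By Lemma 2, no element of $K$ has a term of degree $P$. It follows that

$$
K\cap\Pi_P=\{0\},\tag{7}
$$

since a nonzero element of this intersection could be multiplied by a monomial to reach degree exactly $P$. If $n=1$, then (7) gives $|Y|\ge P+1=\nu(1,P)$.

Let $n\ge2$ and $m=n-1$. The number of monomials of degree $k$ in $n$ variables is $t_k+t_{k-1}$, where $t_{-1}=0$. Therefore

$$
\dim\Pi_d-t_d=2\sum_{k=0}^Pt_k=2\dim E_P.
$$

Since $|Y|\ge\dim\Pi_d-\dim K$, it is enough to prove

$$
\dim K\le\begin{cases}t_d,&d\text{ even},\\t_d+1,&d\text{ odd}.\end{cases}\tag{8}
$$

*Step 1: restriction to a hyperplane.* Choose a linear form $\ell$ with no zero in $Y\setminus\{0\}$, and take linear coordinates $(u_1,\dots,u_m,\ell)$. Homogenize the elements of $K$ to degree $d$ with the variable $s$. This gives the space $\widetilde K$ of all forms of degree $d$ that vanish on $Y\times\{1\}$. None of these forms has a term in which $s$ has exponent exactly 1.

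Let $\overline K$ be obtained from $\widetilde K$ by setting $\ell=0$. The kernel of this map corresponds to the polynomials $\ell g\in K$ with $g\in\Pi_P$. Such a $g$ vanishes on $Y\setminus\{0\}$. By (7), if $g\ne0$, then $0\in Y$ and $g(0)\ne0$. So the kernel has dimension $\kappa\in\{0,1\}$, and

$$
\dim K=\dim\overline K+\kappa.
$$

*Step 2: counting in degree $d+2$.* Consider

$$
J=T_2\widetilde K+\ell\,T_1\widetilde K+\ell^2\widetilde K,
$$

where products now denote linear spans. Every form in $J$ vanishes on $Y\times\{1\}$ and has no term in which $s$ has exponent 1. If such a form vanishes at $s=0$, it is therefore divisible by $s^2$, and the quotient belongs to $\widetilde K$. The forms of degree $d+2$ in $n$ variables make up a space of dimension $\Gamma$. Thus

$$
\dim J\le\Gamma+\dim K.
$$

For a lower bound, let $J_i$ be the subspace of forms in $J$ that are divisible by $\ell^i$. Identify $J_i/J_{i+1}$ with the space of their coefficients of $\ell^i$. Then $J_0/J_1$ contains $T_2\overline K$, the quotient $J_1/J_2$ contains $T_1\overline K$, and $J_2$ contains $\ell^2\widetilde K$.

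If $\kappa=1$, then $J_1$ also contains $s^2\ell\tilde g$, where $\tilde g$ is the homogenization of $g$ to degree $P$. Its image in $J_1/J_2$ has the nonzero term $g(0)s^{d+1}$, so this image is not in $T_1\overline K$. Comparing the two bounds on $\dim J$ gives

$$
\dim T_1\overline K+\dim T_2\overline K\le\Gamma-\kappa.\tag{9}
$$

*Step 3: leading monomials.* Order the monomials of each degree in $u,s$ so that those with an odd exponent of $s$ are larger than those with an even exponent. Within each class, use a lexicographic order. Multiplication by an element of $T_1$ or $T_2$ preserves this order.

Write the set of leading monomials of $\overline K$ as $C\cup sA'$, where $C\subseteq T_d$ and $A'\subseteq T_{d-1}$. Put $A=u_1A'$. The disjoint sets $T_iC$ and $sT_iA'$ consist of leading monomials of $T_i\overline K$. Hence (9) gives

$$
|A|+|C|=\dim\overline K,\qquad\gamma(A)+\gamma(C)\le\Gamma-\kappa.\tag{10}
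$$

If $n=2$, then $\Gamma=d+3$, $t_d=\lfloor d/2\rfloor+1$, and $\gamma(X)\ge2|X|+1$ for every nonempty $X$. So (10) implies $\dim K\le\lfloor(d+2-\kappa)/2\rfloor+\kappa$, which proves (8).

Let $n\ge3$. Take $\Omega=T_d$ if $\kappa=0$ and $\Omega=T_d\setminus\{s^d\}$ if $\kappa=1$. In the second case $0\in Y$, so no form in $\overline K$ has a term $s^d$. Thus $A,C\subseteq\Omega$ and $\delta\le\kappa$. Moreover, $A\ne\Omega$ because $u_2^d\notin A$.

If $A\ne\emptyset$ and $|A|+|C|\ge|\Omega|$, then $C\neq\emptyset$ as well, and Lemma 6 contradicts (10). We conclude that

$$
\dim\overline K\le|\Omega|,\quad\text{with equality only if }A=\emptyset.\tag{11}
$$

Finally, $|\Omega|+\kappa$ equals $t_d$ for even $d$ and $t_d+\kappa$ for odd $d$. This proves (8). ∎

The equality case of this proof determines every optimal sample set.

**Theorem 8 (Classification of minimal sample sets).** *Let $n\ge3$. A set $Y$ of $\nu(n,P)$ points is order-2 poised for $W_P$ if and only if $Y=Z\cup(-Z)$, where $Z$ is poised for interpolation in $E_P$ and contains $0$ when $P$ is even.*

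*Proof.* Sufficiency is Proposition 4. For necessity, keep the notation of the previous proof. Equality must hold in (8) and (11), and $|Y|=\dim\Pi_d-\dim K$. If $P$ is even, then $\kappa=1$.

Since $A=\emptyset$, our choice of order shows that no form in $\overline K$ has a term with an odd power of $s$. In other words, the $E_P$-component of every $p\in K$ is divisible by $\ell$. This holds for infinitely many pairwise nonproportional choices of $\ell$, so $K\subseteq E_{P+1}$. In particular, $K$ vanishes on $Y'=Y\cup(-Y)$.

Let $F_P$ and $F_{P+1}$ be the restrictions of $E_P$ and $E_{P+1}$ to $Y'$, and let $F=F_P\oplus F_{P+1}$. Then

$$
\dim F=|Y|,\qquad\dim F_P=\dim E_P,\qquad\dim F_{P+1}=|Y|-\dim E_P.
$$

Multiplication by $\ell$ annihilates only the functions supported at $0$. Its kernel on $F_P$ is therefore trivial for odd $P$ and has dimension at most 1 for even $P$. Comparing dimensions gives

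$$
\ell F_P=F_{P+1}.\tag{12}
$$

If $P$ is odd, then $1\in F_{P+1}$, so (12) implies $0\notin Y'$. If $P$ is even, the polynomial $g$ from Step 1 vanishes on $Y'\setminus\{0\}$ and has $g(0)\ne0$.

Now restrict all functions to $Y'\setminus\{0\}$. There we have $F_P\subseteq\sum_ix_iF_{P+1}$. This is clear for nonconstant monomials, and for even $P$ the relation $g=0$ expresses the constant 1 through nonconstant monomials of $E_P$. (Indeed, $g\in E_P$ because $\ell g\in E_{P+1}$.)

Together with (12) and $x_iF_P\subseteq F_{P+1}$, this shows that the restricted space $F$ is closed under multiplication by $1/\ell$ and by each $x_i/\ell$. These functions separate points, and $1\in F$. Hence $F$ restricts to all functions on $Y'\setminus\{0\}$. Using $g$ when $P$ is even, we obtain $F=\mathbb R^{Y'}$.

It follows that $|Y'|=|Y|$, so $Y=-Y$. Choose one point from each pair $\{y,-y\}$, including $0$ if it is present. The resulting set $Z$ has $\dim E_P$ points, and it is poised for interpolation in $E_P$ by (7). ∎

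For $P=1$ and $P=2$, Theorem 7 gives $2n$ and $n^2+n+1$. So the centered simplex gradient and the GCSH on a minimal poised set cannot be improved by any other technique. For the tensor of third derivatives, called the Tressian in [10], the minimum is

$$
\nu(n,3)=\frac{n(n^2+3n+8)}{3}.
$$

It is attained by taking $Z$ to consist of the vectors $e^i$, $2e^i$, $e^i\pm e^j$ for $i<j$, and $e^i+e^j+e^k$ for $i<j<k$.

Lemma 2 also answers a question in [10, Section 6]: the diagonal of the Tressian does not always come for free with the GCSH. The minimal poised set $\{0,\pm e^i,e^i-e^j\}$ lies in the zero set of $x_1^3-x_1$. It is therefore not order-1 poised for $\partial_1^3$.

## 4 Approximating a proper subset of the entries of the Hessian

We now take $P=2$ and identify a symmetric matrix $M$ with the operator $\sum_{i,j}M_{i,j}\partial_i\partial_j$. A *set of entries* $\mathcal E$ is a nonempty set of unordered pairs $(i,j)$, where $i=j$ is allowed. The space $W_{\mathcal E}$ consists of the symmetric matrices that vanish outside these entries. Its dimension is $|\mathcal E|$.

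### 4.1 General bounds

At order 1, the cost depends only on two counts.

**Proposition 9.** *Let $I$ be the set of indices that occur in $\mathcal E$. Then $N_1(W_{\mathcal E})=1+|I|+|\mathcal E|$.*

*Proof.* Forward differences use the points $0$, $e^i$ for $i\in I$, and $e^i+e^j$ for $(i,j)\in\mathcal E$. This gives the upper bound.

Let $Y$ be order-1 poised. Suppose that a nonzero combination $p$ of the monomials $1$, $x_i$ for $i\in I$, and $x_ix_j$ for $(i,j)\in\mathcal E$ vanishes on $Y$. Multiply $p$ by a monomial that turns one of its highest-degree monomials into some $x_ix_j$ with $(i,j)\in\mathcal E$. The product has degree 2 and contradicts Lemma 2. So these $1+|I|+|\mathcal E|$ monomials are linearly independent on $Y$. ∎

For a space $W$ of symmetric matrices, let $R(W)$ be the least number of real rank-one matrices whose span contains $W$. This is the tensor rank of the array obtained by stacking a basis of $W$. Let $R_s(W)\ge R(W)$ be the same minimum over matrices of the form $zz^\top$.

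**Theorem 10 (Order-2 accuracy and tensor rank).** *For every space $W$ of symmetric matrices,*

$$
R(W)+R_s(W)\le N_2(W)\le2R_s(W)+1.
$$

*Proof.* The points $0,\pm z$ give an order-2 accurate approximation of $z^\top\nabla^2f(x^0)z$. This proves the upper bound.

Let $Y$ be order-2 poised for $W$. Let $\Lambda\subseteq\mathbb R^Y$ consist of the $\mu$ such that $\sum_y\mu(y)p(y)=0$ for every homogeneous cubic $p$. By Lemma 2, every $M\in W$ can be written as $\sum_y\mu(y)yy^\top$ with $\mu\in\Lambda$.

Let $Q\subseteq\mathbb R^Y$ be the space of restrictions of quadratic forms. Let $V\subseteq\mathbb R^Y$ be spanned by the functions $y\mapsto\mu(y)y_i$, where $\mu\in\Lambda$ and $1\le i\le n$. These two spaces are orthogonal, so

$$
|Y|\ge\dim Q+\dim V.
$$

Also, $\dim Q=\dim\operatorname{span}\{yy^\top:y\in Y\}\ge R_s(W)$.

Choose $Z\subseteq Y$ such that restriction from $V$ to $\mathbb R^Z$ is bijective. Then there are vectors $c_z\in\mathbb R^n$ with

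$$
\sum_{y\in Y}v(y)y=\sum_{z\in Z}v(z)c_z\qquad\text{for all }v\in V.
$$

Taking $v(y)=\mu(y)y_i$ for each $i$ gives $\sum_y\mu(y)yy^\top=\sum_{z\in Z}\mu(z)c_zz^\top$. Hence $R(W)\le|Z|=\dim V$. ∎

Whenever the two ranks agree, centered second differences along suitable directions are thus optimal to within one evaluation.

### 4.2 Approximating the off-diagonal entries

The next result settles the conjecture in [10, Section 3.2].

**Corollary 11.** *Let $n\ge2$, and let $\mathcal E$ be the set of all off-diagonal entries. Then*

$$
N_1(W_{\mathcal E})=\frac{n(n+1)}2+1,\qquad N_2(W_{\mathcal E})=n^2-n+2.
$$

*Proof.* The first formula is Proposition 9. The space $W_{\mathcal E}$ contains no rank-one matrix, so $R(W_{\mathcal E})\ge\binom n2+1$. Theorem 10 gives $N_2(W_{\mathcal E})\ge n^2-n+2$.

Let $Z$ consist of the vectors in $\{-1,1\}^n$ with last coordinate 1 and at most two negative coordinates. Then $|Z|=\binom n2+1$. The functions $1$ and $z_iz_j$, for $i<j$, are linearly independent on $Z$. Indeed, in the variables $(1-z_i)/2$, for $i<n$, they form a basis of the multilinear polynomials of degree at most 2, whose evaluation matrix on $Z$ is triangular in the monomial basis.

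Thus the matrices $zz^\top$, for $z\in Z$, span $W_{\mathcal E}+\mathbb R\,\mathrm{Id}$. If $M=\sum_zc_zzz^\top$ belongs to $W_{\mathcal E}$, its diagonal gives $\sum_zc_z=0$. The value $f(x^0)$ then cancels from the corresponding combination of centered second differences. So $Z\cup(-Z)$ is order-2 poised. ∎

This sample set uses $2n-1$ fewer points than the conjectured minimum.

### 4.3 Approximating an arbitrary set of entries

We finish by showing that, unless $\mathrm P=\mathrm{NP}$, Proposition 9 has no efficiently computable analogue at order 2.

Let $\mathcal F$ be a family of nonempty subsets covering a set $L$ of size $\lambda$. Let $\tau(\mathcal F)\le\lambda$ be the least dimension of a subspace of $\mathbb R^L$ that contains, for each $F\in\mathcal F$, a nonnegative vector with support exactly $F$.

For each $F$, introduce a set $O_F$ of $\lambda(\lambda+3)+1$ new indices, and let $O$ be the disjoint union of these sets. On the index set $L\cup O$, let $\mathcal E$ consist of the following entries:

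- $(v,v')$ for distinct $v,v'\in L$;
- $(w,w)$ for $w\in O$;
- $(v,w)$ for $F\in\mathcal F$, $v\in F$ and $w\in O_F$.

**Lemma 12.** *For this set of entries, $R(W_{\mathcal E})=R_s(W_{\mathcal E})=|\mathcal E|+\tau(\mathcal F)$.*

*Proof.* Write $W=W_{\mathcal E}$. Choose nonnegative vectors $\alpha_F$ with supports $F$ that span a space of dimension $\tau(\mathcal F)$, and put $\alpha=\sum_F\alpha_F$. For $\sigma\in\{-1,1\}^L$, $F\in\mathcal F$ and $w\in O_F$, consider the vectors

$$
\sigma\odot\sqrt\alpha,\qquad e^w,\qquad\sigma\odot\sqrt{\alpha_F}+e^w,
$$

where products and square roots are taken componentwise. For each such vector $z$, the matrix $zz^\top$ lies in $W+\operatorname{span}\{\operatorname{Diag}\alpha_F\}$.

The span of these matrices contains $W$. Averaging those of the first kind against $\sigma_v\sigma_{v'}$ isolates the entry $(v,v')$. Those of the second kind give the entries $(w,w)$. Averaging those of the third kind against $\sigma_v$ isolates the entry $(v,w)$. Hence $R_s(W)\le|\mathcal E|+\tau(\mathcal F)$.

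For the lower bound, take $R(W)$ rank-one *terms* $a_kb_k^\top$ whose span $U$ contains $W$. Normalize each symmetric term so that $a_k=b_k$. Write $R(W)=|\mathcal E|+\varepsilon$, where $\varepsilon\le\lambda$ by the first part. Every linear map that annihilates $W$ has rank at most $\varepsilon$ on $U$.

For a matrix $X$, let $\pi(X)$ be the submatrix formed by its rows in $O$, with the entries in $\mathcal E$ replaced by zero. Call a term *regular* if it is symmetric and is annihilated by $\pi$. We claim that the vectors $a_k|_O$ of the other terms span a space of dimension at most $\varepsilon(\varepsilon+3)$.

First consider the nonsymmetric terms. The matrices $a_kb_k^\top-b_ka_k^\top$ span a space of dimension at most $\varepsilon$, and each has column space $\operatorname{span}\{a_k,b_k\}$. So these $a_k$ span a space of dimension at most $2\varepsilon$.

Next, choose at most $\varepsilon$ positions $(w,i)$ whose entries determine the elements of $\pi(U)$. If a term $zz^\top$ has $\pi(zz^\top)\ne0$, then $z_w\ne0$ for one of these positions. Row $w$ of $\pi(zz^\top)$, restricted to $O$, is $z_w(z|_O-z_we^w)$. Hence $z|_O$ lies in the span of $e^w$ and the restricted $w$th rows of the elements of $\pi(U)$. That space has dimension at most $\varepsilon+1$. These terms contribute at most $\varepsilon(\varepsilon+1)$ dimensions, which proves the claim.

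Fix $F\in\mathcal F$ and $v\in F$. For each $w\in O_F$, the space $U$ contains $e^w(e^v)^\top+e^v(e^w)^\top$. Looking at column $v$, we see that the vectors $a_k|_{O_F}$ with $(b_k)_v\ne0$ span $\mathbb R^{O_F}$. Since $|O_F|>\varepsilon(\varepsilon+3)$, some regular term $zz^\top$ has $z_v\ne0$ and $z_w\ne0$ for some $w\in O_F$.

Regularity forces $z$ to vanish on $L\setminus F$. So the diagonal of $zz^\top$, restricted to $L$, is nonnegative, supported in $F$, and positive at $v$. Summing over $v\in F$ gives a nonnegative vector with support exactly $F$. The diagonals of the elements of $U$, restricted to $L$, form a space of dimension at most $\varepsilon$. Therefore $\tau(\mathcal F)\le\varepsilon$. ∎

**Theorem 13.** *Given a set of entries $\mathcal E$ and an integer $N$, deciding whether $N_2(W_{\mathcal E})\le N$ is NP-hard.*

*Proof.* We reduce from Set Splitting, which is NP-complete [7, Problem SP4]. An instance is a family $\mathcal S$ of nonempty subsets of a finite set $S$. The question is whether $S$ has a two-coloring in which no member of $\mathcal S$ is monochromatic.

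Let $L$ consist of $S$ and a copy $a'$ of each $a\in S$. Let $\mathcal F$ consist of the members of $\mathcal S$, the pairs $\{a,a'\}$, and the triples $\{a,b,b'\}$ for distinct $a,b\in S$.

A vector $p\in\mathbb R^L$ is orthogonal to some nonnegative vector with support $F$ exactly when $p$ vanishes on $F$ or takes both signs on $F$. Thus $\tau(\mathcal F)<\lambda$ if and only if some $p\ne0$ has this property for every $F\in\mathcal F$.

A splitting coloring with values $\pm1$, extended by $p_{a'}=-p_a$, is such a vector. Conversely, let $p$ be such a vector. The pairs show that $p_a=0$ if and only if $p_{a'}=0$, so $p_a\ne0$ for some $a\in S$. The triples then show that $p_b\ne0$ for all $b\in S$. The signs of $p$ give a splitting coloring.

Construct $\mathcal E$ from $\mathcal F$ as above, which takes polynomial time. Theorem 10 and Lemma 12 give

$$
\left\lfloor N_2(W_{\mathcal E})/2\right\rfloor=|\mathcal E|+\tau(\mathcal F).
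$$

So a splitting coloring exists if and only if $N_2(W_{\mathcal E})\le2(|\mathcal E|+\lambda)-1$. ∎

## 5 Conclusion

Section 3 shows that an order-2 accurate approximation of all order-$P$ derivatives costs exactly $\nu(n,P)$ function evaluations. For $n\ge3$, central symmetry is necessary to attain this minimum. Section 4 shows that the two orders of accuracy behave very differently for proper subsets of a Hessian. Forward differences are always optimal at order 1, whereas finding the optimal cost at order 2 is NP-hard.

Some questions remain. Theorem 7 does not cover orders of accuracy $q\ge3$, and Theorem 8 does not cover $n=2$. It would also be interesting to know whether $N_2(W)\ge2R_s(W)$ for every space $W$ of symmetric matrices. Theorem 10 proves this when the two ranks agree.
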